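\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\en}[1]{\|#1\|_{\mathcal{E}}}
\newcommand{\enn}[1]{\|#1\|_{\mathcal{E},n}}
\newcommand{\eip}[2]{\langle #1,#2\rangle_{\mathcal{E}}}
\newcommand{\sob}[1]{\|#1\|_{\mathbb{H}^1}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\vh}{\widehat{v}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\se}{\mathsf{e}}
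\newcommand{\sg}{\mathsf{g}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\LARGE Continuous-time reinforcement learning:\\[4pt] self-mitigating oracle inequalities for value learning}

\vspace*{.2in}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We consider model-free learning of the optimal value and advantage functions of an elliptic controlled diffusion from off-policy trajectories observed with time step $\eta$. Mou (2026) proved an oracle inequality for this problem at regression rates, and asked whether its statistical error can mitigate itself, as it does in policy evaluation.

We answer this question with upper and lower bounds. A time-reversal argument shows that the Sobolev-norm error is governed by the entropy of function values alone, so the entropy of gradients drops out. This improves the nonparametric rate polynomially and attains the minimax rate up to logarithms. With finitely many actions, a reweighted update also multiplies the effect of the advantage error on the value estimate by a factor that vanishes with the mass of near ties between actions. This factor is sharp up to logarithms in dimension one. For a large enough discount rate, the algorithm works with non-convex classes and solves logarithmically many least-squares problems. The discretization term disappears in the energy norm of the sampled process, and falls from $\eta$ to $\eta^5$ in the squared Sobolev norm.
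\end{abstract}

\section{Introduction}
How much data is needed to learn an optimal value function within a prescribed function class? In a general Markov decision process (MDP), offline learning can be information-theoretically hard even when the class contains the target~\cite{WFK21,FKSX22}. Mou~\cite{Mou26} showed that the situation is much better for a controlled diffusion
\begin{align}\label{eq:sde}
 dX(t)=b(X(t),A(t))\,dt+\Lambda(X(t))^{1/2}\,dB(t)
\end{align}
with uniformly elliptic $\Lambda$, observed and controlled at multiples of a time step $\eta$. For convex classes $\F_v,\F_q$ and a sufficiently large discount rate, Theorem~3 of that paper bounds the errors in the value function $v^*$ and the advantage function $q^*$ by
\begin{align}\label{eq:old}
 \sob{\vh-v^*}^2+\|\qh-q^*\|_\nu^2\lesssim\inf_{v\in\F_v}\sob{v-v^*}^2+\inf_{q\in\F_q}\|q-q^*\|_\nu^2+(r_v^*)^2+(r_q^*)^2+\eta,
\end{align}
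apart from an exponentially small optimization error. The radius $r_q^*$ is the rate of regression over $\F_q$. The radius $r_v^*$ is computed from Sobolev-norm entropy, so it is the rate of regression over the \emph{gradients} of functions in $\F_v$.

Better rates are known in two linear problems: policy evaluation~\cite{Mou25a}, and fine-tuning of a known diffusion~\cite{Mou25b}. There, the leading complexity term is multiplied by the approximation error, an effect called self-mitigation. Its extension to control was posed as an open problem in~\cite[Section~4.4]{Mou26}:
\begin{quote}
\emph{Does the statistical error mitigate itself when an optimal value function is learned from off-policy data?}
\end{quote}
The two classes behave differently. For the value class, the Sobolev complexity can be removed altogether, whatever the approximation error. For the advantage class, mitigation occurs to the extent that near ties between actions are rare.

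\paragraph{Contributions:} We analyze a variant of Mou's algorithm whose proximal term is built from observed increments.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces $r_v^*$ by a radius $s_v$ that involves only $\mathbb{L}^2$ and $\mathbb{L}^\infty$ entropies. It has no discretization term and covers non-convex classes. In the setting of~\cite{Mou26}, it implies~\eqref{eq:old} with $\eta^5$ in place of $\eta$ (Corollary~\ref{cor:source}). For $C^m$ value functions in dimension $d\geq2$, the rate improves from $n^{-(m-1)/(2m+d-2)}$ to $n^{-(m-1)/(2m+d-4)}$.
\item Theorem~\ref{thm:value} separates the two errors when the action space is finite. The approximation and statistical errors of $\F_q$ enter the value error with a factor determined by the mass of near ties. Under a margin condition, they enter at a power greater than one, apart from a term damped by $\sqrt\eta$.
\item Theorem~\ref{thm:lower} shows that the new nonparametric rate is minimax optimal and that, in dimension one, so is the near-tie factor, both up to logarithms. In particular, the complexity of $\F_q$ cannot be mitigated in general, even under exact realizability.
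\end{itemize}
Section~\ref{sec:setup} describes the model and Section~\ref{sec:alg} derives the algorithm. The results are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}, with two diffusion estimates left to the appendix. Section~\ref{sec:disc} lists the remaining limitations.

\paragraph{Notation:} The state space $\X$ is $\R^d$ or the torus $\T^d=\R^d/\mathbb{Z}^d$. On the torus, the size $|x|$ of a state is read as $0$. We write $\|\cdot\|_\rho$ for the $\mathbb{L}^2(\rho)$ norm, $\sob{f}^2=\|f\|_\rho^2+\|\nabla f\|_\rho^2$, and $\|f\|_{C^k}$ for the sum of the suprema of all derivatives of order at most $k$. Covering numbers are denoted by $\mathcal{N}$. A function of the state is also viewed as a function of the state-action pair. Unless stated otherwise, the constant $c$ may change from line to line and may depend on $d$, the discount rate, the learning rate and the constants in the hypotheses. It never depends on $n,N,\delta$ or $\eta$. The symbol $\widetilde O$ hides logarithms. Suprema and selections are assumed measurable.

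\subsection{Related work}
\paragraph{Continuous-time RL:} The rescaled advantage function is the object of $q$-learning~\cite{JZ23}. Our model, and the alternation of a regression step with a proximal step, come from~\cite{Mou26}, which is the closest work. Since then, Yao et al.~\cite{YZYZ26} have analyzed off-policy policy iteration with linear features and independent transitions; their statistical bound deteriorates as the time step shrinks. Other recent papers treat nonsmooth value functions~\cite{ABCP26} and online regret~\cite{BHX26}. We know of no later result that reduces the statistical terms in~\eqref{eq:old}.

\paragraph{RL with function approximation:} The link between temporal differences and the Dirichlet norm is due to Ollivier~\cite{Oll18} for reversible chains, and was extended by Liu and Olshevsky~\cite{LO21}. Our reweighted update is a doubly robust correction~\cite{RRZ94,JL16}. The use of margins to make greedy errors second order is familiar from classification, treatment rules and RL~\cite{AT07,LvdL16,HKU21}; see~\cite{WBG26} for continuous actions. The near-tie lower bound adapts the moment-matching method of~\cite{LNS99,CL11} to diffusion paths.

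\paragraph{Learning for elliptic PDEs:} The exponent $(m-1)/(2m+d-4)$ appears in~\cite{LCLYB22} for a linear equation with known operator. That paper reaches it with a Ritz method that draws additional samples for the gradient term. Our analysis shows that trajectories make such samples unnecessary. It rests on writing a quadratic covariation as the difference of a backward and a forward integral, an idea from~\cite{LZ88,FPS95}. We turn this idea into a uniform concentration bound for a controlled, non-stationary process.

\section{Problem setup}\label{sec:setup}
\subsection{MDP formulation and value functions}
An action $A_k\in\A$ is chosen at time $k\eta$ and held fixed in~\eqref{eq:sde} until time $(k+1)\eta$. Put $X_k=X(k\eta)$, and let $p^a(x,y)$ be the one-step transition density under action $a$. The reward per step is $\eta\,r(X_k,A_k)$. Throughout, the discount rate satisfies $\beta\geq1$ and $\beta\eta\leq1$, and we set
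\[
 \gamma=e^{-\beta\eta}\geq e^{-1},\qquad \beta_\eta=(1-\gamma)/\eta\in[\beta/2,\beta].
\]
Write $Mq(x)=\sup_a q(x,a)$. The optimal $Q$-function is the unique bounded solution of
\[
 Q^*(x,a)=\eta\,r(x,a)+\gamma\int p^a(x,y)\,MQ^*(y)\,dy.
\]
For a known behavior policy $\pi_0$, the targets are those of~\cite{Mou26}:
\[
 v^*(x)=\int Q^*(x,a)\,\pi_0(da\mid x),\qquad q^*=(Q^*-v^*)/\eta.
\]
We call $g$ \emph{centered} if $\int g(x,a)\pi_0(da\mid x)=0$ for every $x$. Thus $q^*$ is centered.

\subsection{Observation model}
A trajectory starts from $X_0\sim\rho_0$, uses $A_k\sim\pi_0(\cdot\mid X_k)$, and has an independent horizon $K$ with $\bP(K\geq k)=\gamma^k$. We observe $(X_k,A_k,R_k,X_{k+1})$ for $0\leq k\leq K$, where $|R_k|\leq1$ and $\bE[R_k\mid X_k,A_k]=r(X_k,A_k)$. For a batch of $n$ independent trajectories, define
\[
 \E_n\phi=\frac{1-\gamma}{n}\sum_{i=1}^n\sum_{k=0}^{K_i}\phi\big(X_k^{(i)},A_k^{(i)},R_k^{(i)},X_{k+1}^{(i)}\big),\qquad \E\phi=\bE[\E_n\phi].
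\]
Then $\E$ is the expectation for a generic transition $(X,A,R,X')$. Let $\rho$ be the density of $X$, and let $\nu=\rho\otimes\pi_0$. Shifting the time index gives
\begin{align}\label{eq:shift}
 \gamma\,\E h(X')\leq\E h(X)\qquad\text{for }h\geq0.
\end{align}
With $p(x,y)=\int p^a(x,y)\pi_0(da\mid x)$, the pair $(X,X')$ has density $\Pi(x,y)=\rho(x)p(x,y)$. We write $\Pi^\top(x,y)=\Pi(y,x)$ and $\Delta f=f(X')-f(X)$.

\section{From the energy identity to the algorithm}\label{sec:alg}
\subsection{Population-level structure}
In terms of the rescaled temporal difference, the Bellman equation reads
\begin{align}\label{eq:bellman}
 \E[Y_{v^*,q^*}\mid X,A]=q^*(X,A),\qquad Y_{v,q}:=R+\frac{\gamma v(X')-v(X)}{\eta}+\gamma Mq(X').
\end{align}
We measure value functions in the \emph{energy} inner product
\[
 \eip{e}{f}=\beta_\eta\,\E[e(X)f(X)]+\frac{\gamma}{2\eta}\,\E[\Delta e\,\Delta f].
\]
Its norm is the Sobolev norm at the resolution of the data (Proposition~\ref{prop:norms}). Substituting $f(X)=\frac12(f(X)+f(X'))-\frac12\Delta f$ yields the exact identity
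\begin{align}\label{eq:identity}
 \mathcal{B}(e,f):=\frac1\eta\E\big[(e(X)-\gamma e(X'))f(X)\big]=\eip{e}{f}-\mathcal{K}(e,f),
\end{align}
where $\mathcal{K}(e,f)=\frac{\gamma}{2\eta}\E[\Delta e\,(f(X)+f(X'))]$. The remainder $\mathcal{K}$ vanishes when $\Pi=\Pi^\top$. The energy norm is therefore a natural preconditioner for the Bellman residual.

\subsection{Data-driven algorithm}
Attach to each $q\in\F_q$ a known weight $w_q$ with $0\leq w_q\leq c_w^2$ and $\int w_q(x,a)\pi_0(da\mid x)=1$. We use two choices.
\begin{itemize}
\item \emph{Plain weights:} $w_q\equiv1$, so that $c_w=1$.
\item \emph{Greedy weights:} if $\A$ is finite and $\pi_0(a\mid x)\geq c_w^{-2}$, take $w_q(x,a)=\one\{a=\pi_q(x)\}/\pi_0(a\mid x)$, where $\pi_q(x)$ maximizes $q(x,\cdot)$.
\end{itemize}
Set $U_{v,q}=w_q(X,A)\{Y_{v,q}-q(X,A)\}$, and let $\enn{\cdot}$ be the energy norm with $\E_n$ in place of $\E$. Starting anywhere in $\F_v\times\F_q$, the \emph{energy-prox fitted $q$-learning} algorithm computes, for $t=0,\dots,N-1$,
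\begin{subequations}\label{eq:alg}
\begin{align}
 \qh^{(t+1)}&\in\arg\min_{q\in\F_q}\ \E_n\big(Y_{\vh^{(t)},\qh^{(t)}}-q(X,A)\big)^2,\label{eq:qstep}\\
 \vh^{(t+1)}&\in\arg\min_{v\in\F_v}\ \enn{v-\vh^{(t)}}^2-2\alpha\,\E_n\big[U_{\vh^{(t)},\qh^{(t+1)}}\,(v-\vh^{(t)})(X)\big].\label{eq:vstep}
\end{align}
\end{subequations}
Here $\alpha\in(0,1]$ is a learning rate. As in~\cite{Mou26}, each of the $2N$ updates uses a fresh batch of $n$ trajectories. After completing the square, \eqref{eq:vstep} is a least-squares problem in the values and increments of $v$.

\section{Theoretical guarantees}\label{sec:theory}
\subsection{Technical assumptions}
\begin{assumption}[dynamics]\label{as:dyn}
We have $\lambda_{\min}I\preceq\Lambda\preceq\lambda_{\max}I$ with $\lambda_{\min}>0$. The quantities $\|\Lambda\|_{C^3}$ and $|b(0,a)|$, and the first two $x$-derivatives of $b$, are bounded by $c_{\rm reg}$. The law $\rho_0$ has a bounded density. If $\X=\R^d$, then also $b(x,a)^\top x\leq c_{\rm reg}$ and $\bE|X_0|^p\leq(c_{\rm reg}\,p)^{p/2}$ for all $p\geq2$.
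\end{assumption}

\begin{assumption}[function classes]\label{as:class}
Both classes are compact in the supremum norm. Every $v\in\F_v$ has $\|v\|_{C^2}\leq c_\F$. Every $q\in\F_q$ is centered and has $\|q\|_\infty\leq c_\F$.
\end{assumption}

\begin{assumption}[action coverage]\label{as:cover}
For some $c_\A\geq1$, all $q\in\F_q$ and all $x$,
\[
 \sup_a|(q-q^*)(x,a)|^2\leq c_\A^2\int(q-q^*)^2(x,a)\,\pi_0(da\mid x).
\]
\end{assumption}
This holds whenever $\A$ is finite and $\pi_0\geq c_\A^{-2}$. Assumption~5 of~\cite{Mou26} is stated for $\F_q-\F_q$, but Lemma~1 there applies it to $q-q^*$, and we read it as including that case. Some such condition on $q^*$ is needed, since rewards on a $\pi_0$-null set of actions can change $v^*$ without changing the data.

The last assumption involves two Hellinger distances. The first measures the influence of the action, and the second measures irreversibility:
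\[
 W_1(x)^2=\frac1\eta\sup_{a,a'}\int\big(\sqrt{p^a}-\sqrt{p^{a'}}\big)^2(x,y)\,dy,\qquad
 W_2(x)^2=\frac1{\eta\rho(x)}\int\big(\sqrt{\Pi}-\sqrt{\Pi^\top}\big)^2(x,y)\,dy.
\]
\begin{assumption}[multipliers]\label{as:mult}
There are constants $1\leq\kappa_1\leq\kappa_2$ such that $\|W_if\|_\nu\leq\kappa_i\|f\|_\nu$ for $i=1,2$ and all $f$ in $\F_v-\F_v$ or $\F_q-\F_q$.
\end{assumption}
This follows from the hypotheses of~\cite{Mou26}. On the torus, it can hold for all classes at once. Put $I_p=\int|\nabla\log\rho|^p\rho$.

\begin{proposition}\label{prop:mult}
Let Assumption~\ref{as:dyn} hold.
\begin{enumerate}
\item[(i)] Suppose that $\X=\R^d$ and $\|f\|_{\mathbb{L}^4(\nu)}\leq c_{24}\|f\|_\nu$ on both difference classes. Then Assumption~\ref{as:mult} holds with $\kappa_1=c\,c_{24}$ and $\kappa_2=c\,c_{24}(1+I_4)^{1/4}$.
\item[(ii)] Suppose that $\X=\T^d$, $\A$ is finite and $\log\rho$ is Lipschitz. Then $W_1,W_2\leq c$ everywhere.
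\end{enumerate}
Here $c$ depends only on $d,\lambda_{\min},\lambda_{\max},c_{\rm reg}$ and, in (ii), on $|\A|$ and the Lipschitz constant.
\end{proposition}

\begin{proposition}\label{prop:norms}
Let Assumption~\ref{as:dyn} hold.
\begin{enumerate}
\item[(i)] If $\X=\R^d$ and $I_{12}\leq c$, then
\[
 \sob{f}^2\leq c\en{f}^2+c\eta^5\|f\|_{C^6}^2\qquad\text{and}\qquad\en{f}^2\leq c\sob{f}^2+c\eta^5\|f\|_\infty^2.
\]
\item[(ii)] If $\X=\T^d$ and $c^{-1}\leq\rho\leq c$, then $\en{f}^2\asymp\sum_{k\in\mathbb{Z}^d}(1+\min\{|k|^2,\eta^{-1}\})|f_k|^2$, where $f_k$ are the Fourier coefficients of $f$.
\end{enumerate}
\end{proposition}
\noindent Both propositions are proved in Appendix~\ref{app:props}.

\subsection{An oracle inequality without gradient entropy}\label{sec:oracle}
Fix $\delta\in(0,1)$ and put $L=\log(3nN/\delta)$. Let $(\F,\|\cdot\|)$ stand for $(\F_v,\en{\cdot})$ or $(\F_q,\|\cdot\|_\nu)$, and set $\F(r)=\{f\in\F-\F:\|f\|\leq r\}$. With $\psi(u)=\min\{u/n,\sqrt{u/n}\}$, define
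\begin{align}\label{eq:Phi}
 \Phi(r)=\frac{L^2}{\sqrt n}\int_0^\infty\sqrt{\log\mathcal{N}(u;\F(r),\|\cdot\|_\nu)}\,du+L^3\int_0^\infty\psi\big(\log\mathcal{N}(u;\F,\|\cdot\|_\infty)\big)\,du.
\end{align}
A \emph{critical radius} is any $s>0$ such that $\Phi(r)\leq rs$ for all $r\geq s$. Note that the value class is localized in the energy norm but covered in $\mathbb{L}^2$. Given critical radii $s_v$ and $s_q$ for the two classes, set
\[
 \app_v=\min_{v\in\F_v}\en{v-v^*},\quad \app_q=\min_{q\in\F_q}\|q-q^*\|_\nu,\quad \epsilon_v=\app_v+s_v,\quad\epsilon_q=\app_q+s_q.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dyn}--\ref{as:mult} hold, together with one of the following conditions:
\begin{enumerate}
\item[(a)] $\beta\geq(600\,c_wc_\A\kappa_2)^2$ and $\alpha=1$;
\item[(b)] $\beta\geq(600\,c_\A\kappa_1)^2$, $\alpha\leq1/(18\kappa_2^2)$, the class $\F_v$ is convex, and the weights are plain.
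\end{enumerate}
Then, with probability at least $1-\delta$, the iterates~\eqref{eq:alg} satisfy
\[
 \en{\vh^{(N)}-v^*}+\|\qh^{(N)}-q^*\|_\nu\leq c\big(\epsilon_v+\epsilon_q+e^{-\alpha N/8}\big).
\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-main}. Case (a) needs neither convexity nor a tuned learning rate. Case (b) contains the setting of~\cite{Mou26}, as the next statement records.

\begin{corollary}\label{cor:source}
Suppose that Assumptions~1--6 of~\cite{Mou26} hold, that its radii $r_v^*,r_q^*$ are finite, and that $n\geq2$ and $\delta<1/N$. Let $\beta\geq\max\{24c_{\rm Mall},\,c_0c_{24}^2c_\A^2\}$, where $c_{\rm Mall}$ is the density-regularity constant of that paper and $c_0$ depends only on $d$ and its Assumptions~1--3. With plain weights and a sufficiently small constant $\alpha$, with probability at least $1-\delta$,
\begin{multline*}
 \sob{\vh^{(N)}-v^*}^2+\|\qh^{(N)}-q^*\|_\nu^2\\
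 \leq c\Big\{\inf_{v\in\F_v}\sob{v-v^*}^2+\inf_{q\in\F_q}\|q-q^*\|_\nu^2+s_v^2+s_q^2+e^{-\alpha N/4}+\eta^5\Big\}.
\end{multline*}
Moreover, one can always take $s_v\leq c(r_v^*+\eta^{5/2})$ and $s_q\leq c\,r_q^*$.
\end{corollary}

\paragraph{Examples:} Work in the setting of Proposition~\ref{prop:mult}(ii). Let $\mathcal{T}_J$ consist of the trigonometric polynomials of degree at most $J$ in each coordinate with $C^2$ norm at most $c_\F$. Assume $J\leq n$ and $\eta\leq J^{-2}$. By Proposition~\ref{prop:norms}(ii), the energy and Sobolev norms are equivalent on $\mathcal{T}_J-\mathcal{T}_J$.
\begin{itemize}
\item \textbf{Parametric class:} Take $\F_v=\mathcal{T}_J$, of dimension $d_v\asymp J^d$. Volume bounds and the classical entropy bounds for Sobolev and H\"older balls~\cite{ET96} give
\begin{align*}
 \log\mathcal{N}(u;\F_v(r),\|\cdot\|_\rho)&\leq c\min\{J^d\log(1+cr/u),\,(r/u)^d\},\\
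 \log\mathcal{N}(u;\F_v,\|\cdot\|_\infty)&\leq c\min\{J^d\log(1+c/u),\,u^{-d/2}\}.
\end{align*}
The left sides vanish for $u>cr$ and $u>c$, respectively. Splitting the integrals in~\eqref{eq:Phi} at $r/J$ and $J^{-2}$, we obtain
\[
 s_v\leq cL^3\sqrt{\max\{1,d_v^{\,1-2/d}\}/n}.
\]
The parametric formula of~\cite{Mou26} gives $\sqrt{d_v/n}$. Likewise, $s_q\leq cL^2\sqrt{D/n}$ if $\F_q$ lies in a $D$-dimensional space.
\item \textbf{Nonparametric class:} Suppose $\|v^*\|_{C^m}\leq1$, with $m,d\geq2$. For $c_\F$ large enough, a smooth Fourier cutoff of $v^*$ belongs to $\mathcal{T}_J$ and has Sobolev error at most $cJ^{1-m}$. Choose $J=\lceil n^{1/(2m+d-4)}\rceil$ and $N\asymp\log n$. Then
\begin{align}\label{eq:rate}
 \sob{\vh^{(N)}-v^*}+\|\qh^{(N)}-q^*\|_\nu\leq\widetilde O\big(n^{-\frac{m-1}{2m+d-4}}\big)+c\,\epsilon_q.
\end{align}
The nonparametric formula of~\cite{Mou26} has $2m+d-2$ in the denominator and requires $m>d+1$.
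\end{itemize}

\subsection{Mitigation of the advantage error}
Theorem~\ref{thm:main} still charges the value estimate for the whole advantage error. Greedy weights reduce this charge. For finite $\A$, let $\mar(x)$ be the smallest positive value of $Mq^*(x)-q^*(x,a)$ over $a\in\A$, with $\mar(x)=\infty$ if there is none. The \emph{near-tie mass} at accuracy $\epsilon$ is
\[
 \tau(\epsilon)=\inf_{u>0}\big\{\rho(\mar\leq u)+\epsilon^2/u^2\big\}\in[0,1].
\]
Exact ties do not contribute to it, and $\tau(\epsilon)\to0$ as $\epsilon\to0$ in every fixed model.

\begin{theorem}\label{thm:value}
In case (a) of Theorem~\ref{thm:main}, use greedy weights. Suppose that $\|f\|_{\mathbb{L}^p(\rho)}\leq c\en{f}$ on $\F_v-\F_v$ for some $p\in(2,\infty]$. Then, with probability at least $1-\delta$,
\[
 \en{\vh^{(N)}-v^*}\leq c\Big\{\epsilon_v+\big(\tau(\epsilon_q)^{\frac12-\frac1p}+\sqrt\eta\,\big)\,\epsilon_q+2^{-N}\Big\}.
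\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-value}. The algorithm does not need to know $\tau$ or $p$. The moment condition of~\cite{Mou26} supplies $p=4$. For $\mathcal{T}_J$, Sobolev embedding supplies $p=2d/(d-2)$ if $d\geq3$, any finite $p$ if $d=2$, and $p=\infty$ if $d=1$.

The effective noise level $\tau(\epsilon_q)^{1/2-1/p}$ decreases with the error that it multiplies. For instance, if $\rho(\mar\leq u)\leq cu^\omega$, then $\tau(\epsilon)\leq c\epsilon^{2\omega/(2+\omega)}$. The corresponding term in the bound is then $\epsilon_q$ raised to the power $1+\frac{\omega}{2+\omega}(1-\frac2p)$.

\subsection{Minimax lower bounds}
Let $\mathfrak{M}_d$ be the family of models on $\T^d$ with $\Lambda=I$, $\A=\{-1,1\}$, uniform $\rho_0$ and $\pi_0$, and $\|b(\cdot,a)\|_{C^2}\leq1$.

\begin{theorem}\label{thm:lower}
Fix $\beta$ above a constant depending only on $d$. Then every model in $\mathfrak{M}_d$ satisfies the hypotheses of Proposition~\ref{prop:mult}(ii), and Theorem~\ref{thm:main}(a) applies with either choice of weights to any classes obeying Assumption~\ref{as:class}. Furthermore:
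\begin{enumerate}
\item[(i)] Let $d\geq2$, let $m\geq4$ be an integer, and let $n$ be large. For every estimator $\vh$ based on $n$ trajectories, there is a model in $\mathfrak{M}_d$ with $q^*=0$ and $\|v^*\|_{C^m}\leq1$ in which, with probability at least $1/4$,
\[
 \sob{\vh-v^*}\geq c^{-1}n^{-\frac{m-1}{2m+d-4}}.
\]
\item[(ii)] Let $d=1$, let $D$ be a large integer, and let $\mu\in(0,1]$, $n\geq(D/\mu)^7$ and $\eta\leq1/n$. There is a class $\F_q$ in a $D$-dimensional space, obeying Assumption~\ref{as:class}, with the following property. For every estimator $\vh$ based on $n$ trajectories, there is a model in $\mathfrak{M}_1$ with $q^*\in\F_q$, $\|v^*\|_{C^2}\leq1$ and $\sup_\epsilon\tau(\epsilon)\leq\mu$ in which, with probability at least $1/4$,
\[
 \|\vh-v^*\|_\rho\geq\frac{1}{c\log D}\sqrt{\frac{\mu D}{n}}.
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-lower}. Part (i) matches~\eqref{eq:rate}. For the models in part (ii), apply Theorem~\ref{thm:value} with $\F_v=\mathcal{T}_{\lfloor\sqrt n\rfloor}$ and $p=\infty$. The error is $\widetilde O(\sqrt{(1+\mu D)/n})$, which matches the lower bound for all $\mu\in[1/D,1]$. At $\mu=1$, no estimator can mitigate the complexity of $\F_q$ by more than logarithmic factors.

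\section{Proofs}\label{sec:proofs}
We will need a tail bound on $\R^d$. For any action, the generator applied to $\sqrt{1+|x|^2}$ is at most $c$, and the gradient of this function has norm at most one. It\^o's formula, the exponential martingale inequality and the moment bound on $X_0$ thus give
\begin{align}\label{eq:tail}
 \bP\Big(\sup_{t\leq T}|X(t)|>c(T+u)\Big)\leq e^{-u},\qquad T\geq0,\ u\geq1.
\end{align}
In particular, every moment of $\rho$ is bounded uniformly in $\beta\geq1$ and $\eta$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
The argument combines a deterministic lemma with a concentration lemma. Let $\bar v$ and $\bar q$ attain $\app_v$ and $\app_q$.

\begin{lemma}\label{lem:struct}
For bounded functions $e,f$ on $\X$ and a bounded centered function $g$,
\[
 |\mathcal{K}(e,f)|\leq\sqrt2\,\en{e}\|W_2f\|_\rho,\qquad\frac\gamma\eta\big|\E[g(X,A)\Delta e]\big|\leq2\sqrt2\,\en{e}\|W_1g\|_\nu.
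\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Fix $(v,q)\in\F_v\times\F_q$ and consider the three families
\begin{align*}
 \phi_f^{(1)}&=U_{v,q}\,f(X),\qquad\phi_f^{(2)}=\beta_\eta f(X)^2+\tfrac{\gamma}{2\eta}(\Delta f)^2,&&f\in\F_v-\F_v,\\
 \phi_f^{(3)}&=\big\{(f+2\bar q)(X,A)-2Y_{v,q}\big\}f(X,A),&&f\in\F_q-\F_q.
\end{align*}
For each family, with the norm and critical radius of its class, with probability at least $1-e^{-L}$,
\[
 |(\E_n-\E)\phi_f|\leq cs(\|f\|+s)\qquad\text{for all }f.
\]
\end{lemma}
\noindent These lemmas are proved in Sections~\ref{sec:proof-struct} and~\ref{sec:proof-conc}.

The batches are independent, so Lemma~\ref{lem:conc} applies to each update conditionally on the past. We work on the event, of probability at least $1-3Ne^{-L}\geq1-\delta$, on which all these bounds hold. Write
\[
 \se_t=\en{\vh^{(t)}-v^*},\qquad\sg_t=\|\qh^{(t)}-q^*\|_\nu,\qquad z_t=c_wc_\A\sg_t/\sqrt\beta.
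\]
For a pair $(v,q)$, put $e=v-v^*$, $\ell=Mq-Mq^*$ and $\tilde e=e+\eta\ell$. By~\eqref{eq:bellman},
\begin{align}\label{eq:resid}
 \E[Y_{v,q}\mid X,A]-q^*(X,A)=\eta^{-1}\E[\gamma\tilde e(X')-e(X)\mid X,A].
\end{align}
Assumption~\ref{as:cover} and~\eqref{eq:shift} give
\begin{align}\label{eq:ell}
 \|\ell\|_\rho\leq c_\A\|q-q^*\|_\nu,\qquad\en{\eta\ell}^2\leq\eta\{(1-\gamma)+\gamma+1\}\|\ell\|_\rho^2=2\eta\|\ell\|_\rho^2.
\end{align}
We repeatedly use $\|f\|_\rho\leq\sqrt{2/\beta}\,\en{f}$, and the fact that $x^2\leq y^2+zx$ implies $x\leq y+z$ for nonnegative numbers.

\paragraph{The advantage step:} Take $(v,q)=(\vh^{(t)},\qh^{(t)})$ and $f=\qh^{(t+1)}-\bar q$, so that $\|f\|_\nu\leq2\sg_{t+1}$. Optimality in~\eqref{eq:qstep} gives $\E_n\phi_f^{(3)}\leq0$. Since $f$ is centered, it is orthogonal to functions of $X$. Hence~\eqref{eq:resid} yields
\[
 \E\phi_f^{(3)}=\sg_{t+1}^2-\app_q^2-\frac{2\gamma}{\eta}\E[f(X,A)\Delta\tilde e].
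\]
The two lemmas now imply
\[
 \sg_{t+1}^2\leq\app_q^2+8\sqrt2\,\kappa_1\en{\tilde e}\,\sg_{t+1}+cs_q(\sg_{t+1}+s_q),
\]
and so $\sg_{t+1}\leq c\epsilon_q+12\kappa_1\en{\tilde e}$. By~\eqref{eq:ell} and $\eta\leq1/\beta$, we have $\en{\tilde e}\leq\se_t+\sqrt2z_t$. Under either (a) or (b), therefore,
\begin{align}\label{eq:zrec}
 z_{t+1}\leq c\epsilon_q+\tfrac{17}{600}(\se_t+z_t).
\end{align}

\paragraph{The value step in case (a):} From now on, take $(v,q)=(\vh^{(t)},\qh^{(t+1)})$, and abbreviate $U=U_{v,q}$ and $w=w_q(X,A)$. For $f\in\F_v-\F_v$, equation~\eqref{eq:resid} gives
\begin{align}\label{eq:EU}
 \E[Uf(X)]=\frac1\eta\E\big[w(\gamma e(X')-e(X))f(X)\big]+\E\big[w\{\gamma\ell(X')-(q-q^*)(X,A)\}f(X)\big].
\end{align}
Since $\E[w^2\mid X]\leq c_w^2$, the last term has absolute value at most $2c_wc_\A\sg_{t+1}\|f\|_\rho\leq3z_{t+1}\en{f}$.

For the first term, write $w=1+(w-1)$ and note that $(w-1)f$ is centered. By~\eqref{eq:identity} and Lemma~\ref{lem:struct}, every bounded $e'$ satisfies
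\begin{align}\label{eq:near}
 \Big|\frac1\eta\E\big[w(\gamma e'(X')-e'(X))f(X)\big]+\eip{e'}{f}\Big|\leq\frac{6c_w\kappa_2}{\sqrt\beta}\en{e'}\en{f}\leq\frac{\en{e'}\en{f}}{100}.
\end{align}
Let $\varrho_t$ be the smallest nonnegative number such that $|\E[Uf(X)]+\eip{e}{f}|\leq\varrho_t\en{f}$ on $\F_v-\F_v$. We have shown that $\varrho_t\leq\se_t/100+3z_{t+1}$.

Set $h=\vh^{(t+1)}-v$, $\bar h=\bar v-v$ and $f=h-\bar h$. All three belong to $\F_v-\F_v$. Optimality in~\eqref{eq:vstep} gives $\enn{h}^2-\enn{\bar h}^2\leq2\E_n[Uf(X)]$. Also,
\[
 \en{h}^2-\en{\bar h}^2+2\eip{e}{f}=\se_{t+1}^2-\app_v^2,\qquad\en{f}\leq2\se_{t+1}.
\]
Applying Lemma~\ref{lem:conc} to the three empirical terms, we find
\[
 \se_{t+1}^2\leq\app_v^2+4\varrho_t\se_{t+1}+cs_v(\se_{t+1}+\se_t+s_v).
\]
By Young's inequality,
\begin{align}\label{eq:erec}
 \se_{t+1}\leq c\epsilon_v+4\varrho_t+\se_t/16.
\end{align}
Since $\frac1{16}+\frac4{100}+13\cdot\frac{17}{600}<\frac12$, inequalities~\eqref{eq:zrec} and~\eqref{eq:erec} imply
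\[
 \se_{t+1}+z_{t+1}\leq c(\epsilon_v+\epsilon_q)+\tfrac12(\se_t+z_t).
\]
Both classes have diameter at most $c$, by Assumption~\ref{as:class} and It\^o's formula. Thus $\se_0+z_0\leq c(1+\epsilon_v+\epsilon_q)$, and
\begin{align}\label{eq:allt}
 \se_t+\sg_t\leq c(\epsilon_v+\epsilon_q+2^{-t})\qquad\text{for all }t\leq N.
\end{align}

\paragraph{The value step in case (b):} On $\F_v-\F_v$, the form $\mathcal{B}$ satisfies
\[
 \mathcal{B}(f,f)\geq\tfrac12\en{f}^2,\qquad|\mathcal{B}(e',f)|\leq3\kappa_2\en{e'}\en{f}\quad\text{for bounded }e'.
\]
The first bound holds because~\eqref{eq:shift} gives $\mathcal{K}(f,f)=\frac\gamma{2\eta}\E[f(X')^2-f(X)^2]\leq\frac12\beta_\eta\|f\|_\rho^2$. The second follows from Lemma~\ref{lem:struct}.

Keep $h,\bar h,f$ as above, and put $\sd_t=\en{\vh^{(t)}-\bar v}$. Convexity strengthens the optimality inequality to
\[
 \enn{f}^2+\enn{h}^2-\enn{\bar h}^2\leq2\alpha\E_n[Uf(X)].
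\]
We have $e=(\bar v-v^*)-\bar h$ and $w=1$, so~\eqref{eq:EU} gives
\begin{align*}
 \E[Uf(X)]&\leq\mathcal{B}(\bar h,h)-\mathcal{B}(\bar h,\bar h)-\mathcal{B}(\bar v-v^*,f)+3z_{t+1}\sd_{t+1}\\
 &\leq3\kappa_2\sd_t\en{h}-\tfrac12\sd_t^2+(3\kappa_2\app_v+3z_{t+1})\sd_{t+1}.
\end{align*}
Now $6\alpha\kappa_2\sd_t\en{h}-\en{h}^2\leq9\alpha^2\kappa_2^2\sd_t^2\leq\frac\alpha2\sd_t^2$. Together with Lemma~\ref{lem:conc}, this yields
\[
 \sd_{t+1}^2\leq(1-\tfrac\alpha2)\sd_t^2+cs_v(\sd_t+s_v)+(c\epsilon_v+6\alpha z_{t+1})\sd_{t+1}.
\]
The factor $6$ can be halved. Indeed, for $w=1$ the centered function $q-q^*$ drops out of~\eqref{eq:EU}, so the last term there is at most $\sqrt2z_{t+1}\en{f}$. Hence
\[
 \sd_{t+1}\leq(1-\tfrac\alpha4)\sd_t+3\alpha z_{t+1}+c\epsilon_v.
\]
Using~\eqref{eq:zrec}, $\se_t\leq\sd_t+\app_v$ and $4\cdot\frac{17}{600}<\frac18$, we obtain
\[
 \sd_{t+1}+\alpha z_{t+1}\leq(1-\tfrac\alpha8)(\sd_t+\alpha z_t)+c(\epsilon_v+\epsilon_q).
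\]
Iterating this inequality completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:struct}}\label{sec:proof-struct}
Exchanging $x$ and $y$ in the term containing $f(y)$ gives
\[
 \E[\Delta e\,(f(X)+f(X'))]=\iint(e(y)-e(x))f(x)(\Pi-\Pi^\top)(x,y)\,dx\,dy.
\]
Factor $\Pi-\Pi^\top=(\sqrt\Pi+\sqrt{\Pi^\top})(\sqrt\Pi-\sqrt{\Pi^\top})$. By Cauchy--Schwarz, the integral has absolute value at most $2(\E(\Delta e)^2)^{1/2}\sqrt\eta\,\|W_2f\|_\rho$.

Next, since $g$ is centered,
\[
 \E[g\,\Delta e\mid X=x]=\iiint g(x,a)(e(y)-e(x))(p^a-p^{a'})(x,y)\,dy\,\pi_0(da\mid x)\pi_0(da'\mid x).
\]
The same factorization gives $|\E[g\,\Delta e]|\leq2(\E(\Delta e)^2)^{1/2}\sqrt\eta\,\|W_1g\|_\nu$. Both claims now follow from $\E(\Delta e)^2\leq2\eta\en{e}^2/\gamma$. \qed

\subsubsection{Proof of Lemma~\ref{lem:conc}}\label{sec:proof-conc}
Write $\Delta_kF=F(X_{k+1})-F(X_k)$. The next lemma is the reason that gradient entropy disappears. Its third sum anticipates the increment, and yet its bound involves no derivative of $h$.

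\begin{lemma}\label{lem:reverse}
There is an event $G$ for one trajectory, with $\bP(G^c)\leq e^{-4L}$, that has the following property. Let $h$ be bounded, let $\|F\|_{C^2}\leq4c_\F$, and let $S$ be any of
\[
 \eta\sum_{k=0}^K|h(X_k,A_k)|,\qquad\sum_{k=0}^Kh(X_k,A_k)\Delta_kF,\qquad\sum_{k=0}^Kh(X_{k+1})\Delta_kF,
\]
where in the last sum $h$ depends only on the state. Then, for all integers $p\geq2$,
\begin{align}\label{eq:moments}
 \bE\big[|S|^p\one_G\big]\leq\sqrt{p!}\,\big(cL^2\|h\|_\infty\big)^{p-2}\,cL^3\big(\|h\|_\nu^2+\|h\|_\infty^2/n\big).
\end{align}
\end{lemma}
\noindent Its proof is in Section~\ref{sec:proof-reverse}. Let $\zeta(f)=(1-\gamma)\sum_{k\leq K}\phi_f(X_k,A_k,R_k,X_{k+1})$, so that $\E_n\phi_f$ is an average of $n$ independent copies of $\zeta(f)$.

\paragraph{Increments:} Put $h=f-f'$. The variable $Y_{v,q}$ equals $\frac\gamma\eta\Delta v$ plus a term bounded by $c$. Moreover,
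\[
 (\Delta f)^2-(\Delta f')^2=h(X')\,\Delta(f+f')-h(X)\,\Delta(f+f').
\]
Since $1-\gamma=\eta\beta_\eta$, in all three families $|\zeta(f)-\zeta(f')|$ is at most $c$ times a sum of at most three terms $|S|$. These terms are formed with $h$ or $w_qh$, and with $F=v$ or $F=f+f'$. Hence $\zeta(f)-\zeta(f')$ satisfies~\eqref{eq:moments}.

Let $Z_n(f)$ be the centered average of the $n$ copies of $\zeta(f)\one_G$. The bound~\eqref{eq:moments} implies both Bernstein's moment condition and sub-Gaussianity with parameter $cL^2\|h\|_\infty$. Use the former for $1\leq u\leq n$ and the latter for $u>n$. With probability at least $1-2e^{-u}$,
\begin{align}\label{eq:incr}
 |Z_n(f)-Z_n(f')|\leq cL^{3/2}\|h\|_\nu\sqrt{u/n}+cL^2\|h\|_\infty\psi(u).
\end{align}

\paragraph{Chaining:} We chain in two metrics, as in~\cite{Dir15}. Fix $r$. For $j\geq1$, let $a_j$ and $a_j'$ be the smallest radii at which $2^{2^j}$ balls cover $\F(r)$ in $\|\cdot\|_\nu$ and $\|\cdot\|_\infty$. Let $a_0$ and $a_0'$ be the corresponding diameters.

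Intersecting the two covers partitions $\F(r)$ into at most $2^{2^{j+1}}$ cells. Let $f_j$ be a fixed representative of the cell of $f$, and let $f_0=0$. There are at most $2^{2^{j+2}}$ pairs $(f_j,f_{j-1})$, and their distances are at most $4a_{j-1}$ and $4a_{j-1}'$. Also, $Z_n(f_j)\to Z_n(f)$, because $Z_n$ is continuous in the supremum norm.

Apply~\eqref{eq:incr} to every pair with $u=C2^jL$, for a large constant $C$. With probability at least $1-e^{-CL}$,
\begin{align}\label{eq:chain}
 \sup_{f\in\F(r)}|Z_n(f)|\leq\frac{cL^2}{\sqrt n}\sum_{j\geq0}2^{j/2}a_j+cL^3\sum_{j\geq0}\psi(2^j)a_j'\leq c\,\Phi(r).
\end{align}
To see the last step, note that $u<a_j/2$ forces the covering number at scale $u$ to be at least $2^{2^j}$, and likewise for $a_j'$. Both weight sequences grow geometrically, so the sums are bounded by the entropy integrals of $\F(r)$. Finally, $\mathcal{N}(4u;\F(r),\|\cdot\|_\infty)\leq\mathcal{N}(u;\F,\|\cdot\|_\infty)^2$.

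\paragraph{Truncation and peeling:} By It\^o's formula and~\eqref{eq:tail}, the first two sums in Lemma~\ref{lem:reverse} have second moment at most $c\|h\|_\infty^2$ without truncation. In addition,
\[
 \sum_{k\leq K}(\Delta_kf)^2=f(X_{K+1})^2-f(X_0)^2-2\sum_{k\leq K}f(X_k)\Delta_kf.
\]
Thus $\bE\zeta(f)^2\leq c\|f\|_\infty^2$ in all three families. The second integral in~\eqref{eq:Phi} is at least $\|f\|_\infty/(cn)$ for every $f\in\F-\F$, so $\|f\|_\infty\leq cns^2$. Consequently,
\[
 |\bE[\zeta(f)\one_{G^c}]|\leq ce^{-2L}\|f\|_\infty\leq cs^2.
\]
We also have $\|f\|^2\leq c\|f\|_\infty\leq cns^2$. For the energy norm, this follows from $\en{f}^2=\bE\zeta(f)$ in the second family. Therefore $O(L)$ radii $r=2^is$, $i\geq0$, exhaust $\F-\F$.

Apply~\eqref{eq:chain} at these radii, where $\Phi(r)\leq rs$. All $n$ trajectories lie in $G$ except with probability $ne^{-4L}\leq e^{-3L}$. A union bound proves the lemma. \qed

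\subsubsection{Proof of Lemma~\ref{lem:reverse}}\label{sec:proof-reverse}
\paragraph{A reversible reference process:} Under $\bP^\circ$, let the initial state, horizon and actions be drawn as before, but let the state move with the bounded drift $b^\circ=\frac12\nabla\cdot\Lambda$, regardless of the action. Its generator $\frac12\nabla\cdot(\Lambda\nabla)$ is symmetric with respect to Lebesgue measure. Its one-step density therefore satisfies $p^\circ(x,y)=p^\circ(y,x)$.

Put $T=(K+1)\eta$. Neither process explodes, so Girsanov's theorem gives the likelihood ratio of states and actions up to time $T$:
\[
 Z=\frac{d\bP}{d\bP^\circ}=\exp\Big(\int_0^T\theta^\top dB+\frac12\int_0^T|\theta|^2dt\Big),\qquad\theta=\Lambda^{-1/2}(b-b^\circ).
\]
Let $G$ be the event that
\[
 T\leq cL,\qquad\sup_{t\leq T}|X(t)|\leq cL,\qquad\int_0^T\theta^\top dB-\frac12\int_0^T|\theta|^2dt\leq6L.
\]
The geometric tail of $K$, the bound~\eqref{eq:tail} and the exponential supermartingale inequality give $\bP(G^c)\leq3e^{-6L}\leq e^{-4L}$. On $G$ we have $\int_0^T|\theta|^2dt\leq cL^3$, and hence $Z\leq e^{cL^3}$.

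\paragraph{An exponential bound:} Normalize $\|h\|_\infty=1$. Let $h_k$ denote $h(X_k,A_k)$ or $h(X_{k+1})$, according to the sum, and put $V=n^{-1}+\eta\sum_{k\leq K}h_k^2$. By~\eqref{eq:shift}, $\bE V\leq n^{-1}+c\|h\|_\nu^2$. On $G$,
\begin{align}\label{eq:V}
 n^{-1}\leq V\leq cL,\qquad\eta\sum_{k\leq K}|h_k|\leq c\sqrt{LV}.
\end{align}
This already proves the claim for the first sum. For the other two, It\^o's formula gives a constant $c_1$ such that
\begin{align}\label{eq:mgf}
 \int p^\circ(x,y)e^{\lambda(F(y)-F(x))}dy\leq e^{c_1\eta(|\lambda|+\lambda^2)}\qquad\text{for all }x\in\X,\ \lambda\in\R.
\end{align}
Define $\mathcal{M}_\lambda=\exp\{\lambda S-c_1\eta\sum_{k\leq K}(|\lambda h_k|+\lambda^2h_k^2)\}$. For the second sum, successive conditioning gives $\bE^\circ\mathcal{M}_\lambda\leq1$.

For the third sum, condition on $K$, bound $\rho_0$ by its supremum, and use the symmetry of $p^\circ$. The expectation of $\mathcal{M}_\lambda\one\{|X_{K+1}|\leq cL\}$ under $\bP^\circ$ is then at most
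\[
 \|\rho_0\|_\infty\int_{|x_{K+1}|\leq cL}\ \prod_{k=0}^Kp^\circ(x_{k+1},x_k)\,e^{-\lambda h_k(F(x_k)-F(x_{k+1}))-c_1\eta(|\lambda h_k|+\lambda^2h_k^2)}\,dx_0\cdots dx_{K+1},
\]
with $h_k=h(x_{k+1})$. Integrate in the order $x_0,x_1,\dots,x_K$. The coefficient $h_k$ is fixed while $x_k$ is integrated, so each integral is at most one by~\eqref{eq:mgf}. The final integral is at most $cL^d$. Since $Z\leq e^{cL^3}$ on $G$, both sums satisfy
\[
 \bE[\mathcal{M}_\lambda\one_G]\leq e^{cL^3}\qquad\text{for every }\lambda\in\R.
\]

\paragraph{Moments:} Fix $u\geq0$. By~\eqref{eq:V}, $O(L)$ shells $\{y\leq V\leq2y\}$ cover $G$. On such a shell, choose $\lambda=\pm\sqrt{(L^3+u)/y}$. The term subtracted in the exponent of $\mathcal{M}_\lambda$ is then at most $c(L^3+u)$. Markov's inequality and a union bound over shells and signs give, for a large constant $c_2$,
\[
 \bP\big(G\cap\{S^2>c_2(L^3+u)V\}\big)\leq e^{-u}.
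\]
Hence $S^2\leq c_2(L^3+\xi)V$ on $G$, for a variable $\xi\geq0$ with $\bP(\xi>u)\leq e^{-u}$. Split according to whether $\xi\leq L^3$, and use $V\leq cL$ and Cauchy--Schwarz:
\[
 \bE[|S|^p\one_G]\leq c^pL^{2p-1}\,\bE V+c^pL^{p/2}\sqrt{p!}\,e^{-L^3/2}.
\]
Since $e^{-L^3/2}\leq c/n$, this is~\eqref{eq:moments}. \qed

\subsection{Proof of Corollary~\ref{cor:source}}
Assumption~6 of~\cite{Mou26} bounds the $\mathbb{L}^p$ norm of the score of $X(t)$ by $\sqrt p\,e^{c_{\rm Mall}(1+t)}$. At $t=0$, it gives $\rho_0^{1/p}\in W^{1,p}$ for $p>d$, so $\rho_0$ is bounded by Morrey's inequality. As in Lemma~7 of that paper, convexity of $I_p$ in the density gives $I_p\leq2p^{p/2}e^{pc_{\rm Mall}}$ when $\beta\geq2pc_{\rm Mall}$. In particular, $I_4,I_{12}\leq c$. The classes are closed, and finiteness of the radii makes them totally bounded in the supremum norm. By Proposition~\ref{prop:mult}(i), Theorem~\ref{thm:main}(b) applies.

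For any $v\in\F_v$, the function $\vh^{(N)}-v$ has bounded $C^6$ norm, and $v-v^*$ is bounded. Proposition~\ref{prop:norms}(i) gives
\[
 \sob{\vh^{(N)}-v}\leq c\en{\vh^{(N)}-v}+c\eta^{5/2},\qquad\app_v\leq\en{v-v^*}\leq c\sob{v-v^*}+c\eta^{5/2}.
\]
The oracle inequality follows from the triangle inequality.

It remains to compare radii. The radius $r_v^*$ solves $r^2=\Phi^*(r)$, where $\Phi^*$ is obtained from~\eqref{eq:Phi} by the following changes:
\begin{itemize}
\item the first integral localizes and covers in $\mathbb{H}^1$;
\item the second integral covers in $C^1$ and uses $u/n$ in place of $\psi(u)$;
\item the prefactors are $\log^3(n/\delta)$ and $\log^4(n/\delta)$.
\end{itemize}
Convexity gives $\Phi^*(r)\leq c\,r\,r_v^*$ for $r\geq r_v^*$. We have $L\leq c\log(n/\delta)$, so Proposition~\ref{prop:norms}(i) gives $\Phi(r)\leq c\,\Phi^*(c(r+\eta^{5/2}))$. Thus $c(r_v^*+\eta^{5/2})$ is a critical radius. The same comparison applies to $\F_q$, with no change of localizing norm. \qed

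\subsection{Proof of Theorem~\ref{thm:value}}\label{sec:proof-value}
We sharpen the bound on $\varrho_t$ in~\eqref{eq:erec}, on the same event and with the same notation. Let $\gap(x)=Mq^*(x)-q^*(x,\pi_q(x))$. The greedy weights satisfy
\[
 \E[w\,(q-q^*)(X,A)\mid X]=\ell(X)+\gap(X).
\]
So~\eqref{eq:EU} can be rewritten as
\[
 \E[Uf(X)]=\frac1\eta\E\big[w(\gamma\tilde e(X')-\tilde e(X))f(X)\big]-\E[\gap(X)f(X)].
\]
Let $p'$ be conjugate to $p$. Apply~\eqref{eq:near} to $\tilde e$, followed by~\eqref{eq:ell} and H\"older's inequality:
\[
 \varrho_t\leq\tfrac1{100}\en{\tilde e}+\en{\eta\ell}+c\|\gap\|_{\mathbb{L}^{p'}(\rho)}\leq\tfrac1{100}\se_t+c\sqrt\eta\,\sg_{t+1}+c\|\gap\|_{\mathbb{L}^{p'}(\rho)}.
\]
Since $0\leq\gap\leq2\max_a|q-q^*|$, we have $\|\gap\|_\rho\leq2c_\A\sg_{t+1}$. Wherever the gap is positive, it is at least $\mar$. Markov's inequality therefore gives
\[
 \rho(\gap>0)\leq\inf_{u>0}\big\{\rho(\mar\leq u)+\|\gap\|_\rho^2/u^2\big\}\leq4c_\A^2\,\tau(\sg_{t+1}).
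\]
Put $\Omega(\epsilon)=\epsilon\,\tau(\epsilon)^{1/2-1/p}$. Another application of H\"older's inequality yields
\[
 \|\gap\|_{\mathbb{L}^{p'}(\rho)}\leq\|\gap\|_\rho\,\rho(\gap>0)^{1/2-1/p}\leq c\,\Omega(\sg_{t+1}).
\]
The function $\Omega$ is nondecreasing, with $\Omega(\epsilon)\leq\epsilon$ and $\Omega(C\epsilon)\leq C^2\Omega(\epsilon)$ for $C\geq1$. By~\eqref{eq:allt}, $\Omega(\sg_{t+1})\leq c(\Omega(\epsilon_q)+\epsilon_v+2^{-t})$. Substituting in~\eqref{eq:erec} gives
\[
 \se_{t+1}\leq\tfrac14\se_t+c\big(\epsilon_v+\Omega(\epsilon_q)+\sqrt\eta\,\epsilon_q+2^{-t}\big).
\]
Since $\se_0\leq c+\app_v$, iteration proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}
\paragraph{Regularity of the family:} In $\mathfrak{M}_d$, the actions can be drawn in advance. Conditionally on them, the density $\rho_t$ of $X(t)$ starts from $1$ and solves
\[
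 \partial_t\rho_t=\tfrac12\operatorname{tr}\nabla^2\rho_t-b^\top\nabla\rho_t-(\nabla\cdot b)\rho_t.
\]
The maximum principle, applied to this equation and its spatial derivatives, gives $e^{-c_0t}\leq\rho_t\leq e^{c_0t}$ and $|\nabla\rho_t|\leq e^{c_0t}$, with $c_0$ depending only on $d$. For $\beta\geq2c_0$, summing the geometric series gives $\frac23\leq\rho\leq2$ and $|\nabla\rho|\leq2$. Proposition~\ref{prop:mult}(ii) then bounds $\kappa_2$ in terms of $d$ alone. As $c_w,c_\A\leq\sqrt2$, the first assertion follows.

\paragraph{Models with a prescribed solution:} Let $\mathcal{L}=\beta-\frac12\operatorname{tr}\nabla^2$. Choose a smooth function $v_0$ of $x_1$ with $\partial_1v_0=\lambda_0>0$ on the slab $\{0\leq x_1\leq\frac12\}$. Scale it so that $\|v_0\|_{C^m}\leq\frac12$ and $\bar r=\mathcal{L}v_0$ satisfies $|\bar r|\leq\frac14$. In part (ii), take $m=4$.

Let $v$, $\chi$ and $|\chi|$ be smooth. Suppose that $\chi$ and $\mathcal{L}(v-v_0)$ are supported in the slab, and that $\partial_1v\geq\lambda_0/2$ there. Define a drift whose only nonzero coordinate is
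\[
 b_1(x,a)=\frac{\mathcal{L}(v-v_0)-|\chi|+a\chi}{\partial_1v}(x)
\]
on the slab, and which vanishes elsewhere. We will always have $\|b(\cdot,a)\|_{C^2}\leq1$. With $P_t^a$ the associated semigroup, define
\[
 r(\cdot,a)=a\chi+\eta^{-1}\big\{v-\gamma P_\eta^a(v+\eta|\chi|)\big\}.
\]
Then $v+\eta a\chi$ solves the Bellman equation exactly, so $v^*=v$ and $q^*(x,a)=a\chi(x)$.

By construction, $\mathcal{L}v-b^\top\nabla v=\bar r+|\chi|-a\chi$. Dynkin's formula thus gives
\[
 r(\cdot,a)=a\chi-\gamma P_\eta^a|\chi|+\frac1\eta\int_0^\eta e^{-\beta t}P_t^a(\bar r+|\chi|-a\chi)\,dt.
\]
Let $r_0$ and $P_t^0$ be the reward and the semigroup for $(v,\chi)=(v_0,0)$, so that $|r_0|\leq\frac14$. Coupling with the same Brownian motion gives $|P_t^a\bar r-P_t^0\bar r|\leq ct\|b\|_\infty$. Also, $|e^{-\beta t}P_t^aF-F|\leq ct\|F\|_{C^2}$. Therefore
\begin{align}\label{eq:rclose}
 \|r-r_0\|_\infty\leq c\eta\big(\|b\|_\infty+\|\chi\|_{C^2}+\||\chi|\|_{C^2}\big).
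\end{align}
We take the observed rewards to be conditionally independent signs with mean $r$. Consider two such models with $|r|,|r'|\leq\frac12$. By Girsanov's theorem and the chain rule, the Kullback--Leibler divergence between their laws for $n$ trajectories is at most
\begin{align}\label{eq:KL}
 cn\big(\|b-b'\|_\infty^2+\eta^{-1}\|r-r'\|_\infty^2\big).
\end{align}
Below, $c_1$ is a small constant on which $c$ does not depend, and $\phi$ is a nonzero smooth function with values in $[0,1]$ and support in $(0,1)^d$.

\paragraph{Part (i):} Let $J=\lceil n^{1/(2m+d-4)}\rceil$. Place $\asymp J^d$ disjoint cubes of side $1/J$, with corners $x^{(j)}$, in the slab. Take
\[
 \chi=0,\qquad v=v_0+c_1J^{-m}\sum_j\sigma_j\,\phi\big(J(x-x^{(j)})\big),\qquad\sigma_j\in\{0,1\}.
\]
Then $\|v-v_0\|_{C^l}\leq cc_1J^{l-m}$ for $l\leq m$. Since $m\geq4$, for small $c_1$ these models belong to $\mathfrak{M}_d$, have $|r|\leq\frac12$, and satisfy $\|v\|_{C^m}\leq1$.

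By~\eqref{eq:rclose} and~\eqref{eq:KL}, their divergence from the model $\sigma=0$ is at most $cc_1^2nJ^{4-2m}\leq cc_1^2J^d$. The Varshamov--Gilbert bound selects $e^{J^d/c}$ of them at mutual Sobolev distance at least $c_1J^{1-m}/c$. For small $c_1$, Fano's inequality~\cite[Chapter~2]{Tsy09} gives the claim.

\paragraph{Part (ii):} Set $J=4D/\mu$ and $\vartheta=c_1\sqrt{J/n}$, so that $\vartheta\leq128c_1J^{-3}$. Let $\phi_j(x)=\phi(Jx-j)$ for $0\leq j<D$. For $\sigma\in[-1,1]^D$, take
\[
 \chi=\vartheta\sum_j\sigma_j\phi_j,\qquad v=v_0+\mathcal{L}^{-1}|\chi|,\qquad\text{so that}\quad b=a\chi/v'.
\]
Let $\F_q$ consist of the resulting functions $a\chi$. The bumps have disjoint supports, so $|\chi|$ is smooth. The operator $\mathcal{L}^{-1}$ commutes with derivatives and has norm $1/\beta$ on $\mathbb{L}^\infty$. Hence $\|v-v_0\|_{C^l}\leq c\vartheta J^l\leq cc_1$ for $l\leq3$. For small $c_1$, the models lie in $\mathfrak{M}_1$, with $|r|\leq\frac12$ and $\|v\|_{C^2}\leq1$. The margin is infinite outside $[0,\mu/4]$, so $\tau\leq\mu$.

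Let $\mathbf{S}_\sigma$ be the law of the data, including the continuous paths, in the simpler model with drift $a\chi/\lambda_0$ and reward $r_0$. By~\eqref{eq:rclose} and~\eqref{eq:KL}, the divergence between the true law and $\mathbf{S}_\sigma$ is at most $cn(\vartheta^4J^2+\eta\vartheta^2J^4)\leq cc_1^2$. Their total variation distance is thus at most $cc_1$.

We now choose two priors. By~\cite[Lemma~1]{CL11} and Bernstein's theorem on polynomial approximation of $|s|$, for each even $k$ there are probability measures $\xi_0,\xi_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int|s|\,d(\xi_1-\xi_0)\geq1/(ck)$. Take $k=2\lceil\log_2D\rceil$.

Fix all coordinates of $\sigma$ except the $j$th. The likelihood ratio of $\mathbf{S}_{\sigma_j=s}$ to $\mathbf{S}_{\sigma_j=0}$ has the form
\[
 Z_s=\exp(sH-s^2\Upsilon/2),\qquad\Upsilon=\frac{\vartheta^2}{\lambda_0^2}\sum_{i=1}^n\int_0^{(K_i+1)\eta}\phi_j(X^{(i)}(t))^2dt,
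\]
where the stochastic integral $H$ does not depend on $s$. Under any $\mathbf{S}_\sigma$, the bound $\rho_t\leq e^{c_0t}$ shows that $\Upsilon$ has mean at most $c\vartheta^2n/J=cc_1^2$. Its variance is at most $c\vartheta^4n\leq cc_1^4/D$. By Chebyshev's inequality, $\mathbf{S}_\sigma(\Upsilon>1)\leq cc_1^4/D$.

For complex $s$ with $|s|=2$, we have $|Z_s|\leq e^2Z_{\operatorname{Re}s}$ on $\{\Upsilon\leq1\}$. By Cauchy's formula, the $l$th Taylor coefficient of $Z_s\one\{\Upsilon\leq1\}$ has $\mathbb{L}^1(\mathbf{S}_{\sigma_j=0})$ norm at most $e^22^{-l}$. The terms with $l\leq k$ vanish when integrated against $\xi_1-\xi_0$. Changing the prior of $\sigma_j$ from $\xi_0$ to $\xi_1$ therefore moves the mixture by at most $e^22^{-k}+cc_1^4/D$ in total variation.

Change the $D$ coordinates one at a time and return to the true models. The data laws under the priors $\xi_0^{\otimes D}$ and $\xi_1^{\otimes D}$ are within total variation $e^2/D+cc_1\leq\frac14$.

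On the other hand,
\[
 \int v\,dx=\int v_0\,dx+\frac{\vartheta\int\phi}{\beta J}\sum_j|\sigma_j|.
\]
The two prior means of this quantity differ by some $\Delta_0\geq\vartheta D/(cJk)$, while its standard deviations are at most $c\vartheta\sqrt D/J$. For large $D$, it lies within $\Delta_0/4$ of its mean with probability at least $7/8$ under each prior.

Suppose that an estimator of $\int v$ had error below $\Delta_0/4$ with probability above $3/4$ in every model. It would yield a test between the priors with total error below $3/4$, contradicting the total variation bound. Finally, $|\int(\vh-v)\,dx|\leq c\|\vh-v\|_\rho$ and $\vartheta D/J=\frac12c_1\sqrt{\mu D/n}$, which proves the claim. \qed

\section{Discussion}\label{sec:disc}
Trajectories of an elliptic diffusion determine the energy of a function much more accurately than the complexity of its gradient would suggest. This removes gradient entropy from value learning. The remaining cost of optimizing over actions is governed by near ties. Three limitations remain.
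\begin{itemize}
\item As in~\cite{Mou26}, the discount rate must exceed a problem-dependent constant, and each update uses fresh data. For non-convex value classes and for greedy weights, our threshold also depends on the irreversibility constant $\kappa_2$.
\item Theorem~\ref{thm:value} requires finitely many actions. For a continuum of actions, the greedy weights would have to be smoothed.
\item The exponent $\frac12-\frac1p$ is shown to be sharp only for $p=\infty$. We do not know whether it is sharp for finite $p$, or whether the term $\sqrt\eta\,\epsilon_q$ is necessary.
\end{itemize}

\appendix
\section{Proof of the propositions in Section~\ref{sec:theory}}\label{app:props}
Let $\mathsf{n}_t$ be the $N(0,tI)$ density. We use the following form of~\cite[Theorem~1.2(i) and Remark~1.3]{MPZ21}. Consider a diffusion on $\R^d$ with Lipschitz drift and a bounded, Lipschitz, uniformly elliptic diffusion matrix. For $t\leq1$, its transition density lies between $c^{-1}\mathsf{n}_{t/c}(y-x_t)$ and $c\,\mathsf{n}_{ct}(y-x_t)$, where $x_t$ is the flow of the drift started at $x$. The constant depends only on $d$, the ellipticity and Lipschitz bounds, and the size of the drift at the origin.

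Since $|x_\eta-x|\leq c\eta(1+|x|)$, it follows that
\begin{align}\label{eq:gauss}
 c^{-1}\mathsf{n}_{\eta/c}(y-x)\leq p^a(x,y)\leq c\,\mathsf{n}_{c\eta}(y-x)\qquad\text{for }|x|\leq\eta^{-1/2}.
\end{align}
For bounded drifts, the restriction on $x$ is unnecessary. This covers the kernel $p^\circ$ of Section~\ref{sec:proof-reverse} and the periodic lift of a diffusion on $\T^d$.

\subsection{Proof of Proposition~\ref{prop:mult}}
Squared Hellinger distance is at most Kullback--Leibler divergence. Girsanov's theorem therefore gives
\begin{align}\label{eq:W1}
 W_1(x)^2\leq c(1+|x|)^2,\qquad\int(\sqrt p-\sqrt{p^\circ})^2(x,y)\,dy\leq c\eta(1+|x|)^2.
\end{align}

\paragraph{Part (i):} By H\"older's inequality, it suffices to bound the $\mathbb{L}^4(\rho)$ norms of $W_1$ and $W_2$. For $W_1$, use~\eqref{eq:W1} and~\eqref{eq:tail}.

For $W_2$, factor the difference of square roots into a difference and a sum of fourth roots, and apply Cauchy--Schwarz in $y$. By~\eqref{eq:shift}, $\int(\Pi+\Pi^\top)(x,y)\,dy\leq(1+\gamma^{-1})\rho(x)$. Hence
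\[
 \int W_2^4\rho\leq c\eta^{-2}\big\|\Pi^{1/4}-(\Pi^\top)^{1/4}\big\|_4^4,
\]
where $\|\cdot\|_4$ refers to Lebesgue measure on $\X^2$. With $\Pi_\circ(x,y)=\rho(x)p^\circ(x,y)$, the triangle inequality gives
\[
 \big\|\Pi^{1/4}-(\Pi^\top)^{1/4}\big\|_4\leq2\big\|\Pi^{1/4}-\Pi_\circ^{1/4}\big\|_4+\big\|\Pi_\circ^{1/4}-(\Pi_\circ^\top)^{1/4}\big\|_4.
\]
By symmetry of $p^\circ$ and~\eqref{eq:gauss}, the fourth power of the last norm is at most
\[
 c\int\mathsf{n}_{c\eta}(z)\int\big|\rho^{1/4}(x+z)-\rho^{1/4}(x)\big|^4dx\,dz\leq c\eta^2I_4.
\]
For the other norm, let $Z$ be the Girsanov ratio for one step started at $x$. The function $z\mapsto(z^{1/4}-1)^4$ is convex, because its derivative is $(1-z^{-1/4})^3$. It is also at most $(1+z)|\log z|^4$. Jensen's inequality and the Burkholder--Davis--Gundy inequality give
\[
 \int\big(p^{1/4}-(p^\circ)^{1/4}\big)^4(x,y)\,dy\leq\bE_x^\circ|\log Z|^4+\bE_x|\log Z|^4\leq c\eta^2(1+|x|)^8.
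\]
Integrating against $\rho$ and combining the bounds yields $\int W_2^4\rho\leq c(1+I_4)$.

\paragraph{Part (ii):} Here $W_1\leq c$ by~\eqref{eq:W1}, and $\rho$ is Lipschitz and bounded above and below. Inserting $\Pi_\circ$ and $\Pi_\circ^\top$ as before, we bound $\eta W_2(x)^2$ by $c$ times
\[
 \int(\sqrt p-\sqrt{p^\circ})^2(x,y)\,dy+\int\operatorname{dist}(x,y)^2p^\circ(x,y)\,dy+\sum_{a\in\A}\int\frac{(p^a-p^\circ)^2}{p^\circ}(y,x)\,dy.
\]
The first two terms are at most $c\eta$.

For the third, fix $a$. Let $Z$ and $\widetilde Z$ be the one-step Girsanov ratios, relative to $b^\circ$, of the drifts $b(\cdot,a)$ and $2b(\cdot,a)-b^\circ$. Let $\tilde p$ be the transition density for the latter drift. The drifts are bounded, so $Z^2\leq e^{c\eta}\widetilde Z$. Conditioning on the endpoint and applying Jensen's inequality gives $(p^a)^2/p^\circ\leq e^{c\eta}\tilde p$.

Each of $\int\tilde p(y,x)\,dy$ and $\int p^a(y,x)\,dy$ is the value at time $\eta$ of a solution to a Fokker--Planck equation with initial value $1$ and bounded zeroth-order coefficient. By the maximum principle, both lie in $[e^{-c\eta},e^{c\eta}]$. Expanding the square, the integral for action $a$ is at most $e^{2c\eta}-2e^{-c\eta}+1=O(\eta)$. \qed

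\subsection{Proof of Proposition~\ref{prop:norms}}
\paragraph{Part (i):} The twelfth moment of $\rho$ is bounded, so $\rho(|x|>\eta^{-1/2})\leq c\eta^6$. For $|x|\leq\eta^{-1/2}$, the lower bound in~\eqref{eq:gauss} gives
\[
 \int_{|z|\leq1}\big(f(x+\sqrt\eta z)-f(x)\big)^2dz\leq c\,\E[(\Delta f)^2\mid X=x].
\]
Expand the difference to degree five in $z$. The remainder is at most $c\eta^3\|f\|_{C^6}$. Norms on polynomials of degree at most five are equivalent, so the linear coefficient satisfies
\[
 \eta|\nabla f(x)|^2\leq c\,\E[(\Delta f)^2\mid X=x]+c\eta^6\|f\|_{C^6}^2.
\]
Integrating against $\rho$ and adding the contribution of large $|x|$ proves the first inequality.

For the second, the upper bound in~\eqref{eq:gauss} gives
\[
 \E(\Delta f)^2\leq c\eta^6\|f\|_\infty^2+c\int\mathsf{n}_{c\eta}(z)\int\rho(x)\big(f(x+z)-f(x)\big)^2dx\,dz.
\]
Fix $z$, and call $x$ good if $\rho(x+tz)\geq\rho(x)/2$ for all $t\in[0,1]$. Integrating $\nabla f$ along the segment shows that good points contribute at most $2|z|^2\|\nabla f\|_\rho^2$ to the inner integral. At almost every other point, $\varphi=\rho^{1/12}$ satisfies
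\[
 (1-2^{-1/12})\varphi(x)\leq|z|\int_0^1|\nabla\varphi(x+tz)|\,dt.
\]
Raising to the twelfth power and integrating shows that these points have $\rho$-mass at most $c|z|^{12}I_{12}$. Hence $\E(\Delta f)^2\leq c\eta\|\nabla f\|_\rho^2+c\eta^6\|f\|_\infty^2$, as required.

\paragraph{Part (ii):} By~\eqref{eq:gauss}, $\E(\Delta f)^2$ is bounded above and below by constant multiples of
\[
 \int\mathsf{n}_t(z)\int_{\T^d}\big(f(x+z)-f(x)\big)^2dx\,dz=2\sum_k\big(1-e^{-2\pi^2t|k|^2}\big)|f_k|^2,
\]
with $t=c\eta$ and $t=\eta/c$, respectively. The claim follows from $1-e^{-u}\asymp\min\{u,1\}$. \qed

\end{document}
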